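# Beyond Double Connectivity: The Load Threshold for Noiseless Calibration with Tame Analytic Scoring Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Least square calibration (LSC) recovers item qualities from noiseless reviews whenever the scoring functions are linear and the reviewers are doubly connected. In particular, three items per reviewer and $O(N)$ reviews suffice for $N$ items. In this paper, we determine how far this worst-case guarantee extends to nonlinear scoring functions.

For every real analytic class with $p$ non-redundant parameters, we identify a threshold $k^*$ between $2p-2$ and $2p+1$. If each reviewer reads fewer than $k^*$ items, no algorithm can guarantee the correct ranking unless every pair of items shares a reviewer. If the class is also tame (for example, built from algebraic operations and exponentials), then $k^*$ items per reviewer and $O(N)$ reviews suffice. The threshold equals $2p+1-g$, where $g\le 3$ is the dimension of the symmetries of the score scale, except that it may also be $2p$ when $g=0$. For polynomials of degree at most $r$ it is $2r+1$. The main ingredient is a Kneser-type growth theorem for families of analytic maps of the line.

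## 1 Introduction

Reviewers use rating scales differently, so scores given by two reviewers cannot be compared directly. A calibration algorithm learns to translate between reviewers from the items that they have in common. How much each reviewer must read for this to work depends on what is assumed about the scoring functions.

Earlier work mostly lies at two extremes. One line assumes additive or linear miscalibration [7, 8]. The other allows arbitrary monotone miscalibration, where Wang and Shah [12] show that scores still carry more information than rankings. The LSC framework of Tan, Wu, Bei and Xu [10] covers the range in between by taking a hypothesis class as input. Its recovery theorem, however, concerns only the linear class. There, two groups of calibrated reviewers can be merged once they share two items, which leads to the notion of *double connectivity*. Tan et al. leave wider hypothesis classes for future work.

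A linear function has two parameters, and three items per reviewer are enough. One might therefore expect $p$ parameters to require $p+1$ items: $p$ to calibrate the reviewer, and one to learn something new. We show that this is false for every analytic class with $p\ge4$.

**Summary of Contributions.** As in the recovery theorem of [10], scores are noiseless, the assignment is fixed in advance, and guarantees must hold for all distinct qualities and all scoring functions in the class.

- *A lower bound.* For every $p$-parameter analytic class there is a threshold $k^*\ge 2p-2$ below which exact ranking needs $\Omega(N^2)$ reviews. Double connectivity does not guarantee the correct ranking for any such class with $p\ge3$.
- *A matching construction.* For tame analytic classes, $k^*$ items per reviewer and a bounded number of reviews per item give perfect recovery.
- *A formula.* The threshold is determined by $p$ and the symmetries of the class, up to one item when there are no symmetries. This follows from a statement of independent interest: the maps $\tilde f^{-1}\circ f$, with $f,\tilde f$ in a $p$-parameter analytic class, depend on at least $2p-3$ parameters.

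## 2 Problem Formulation

**The Peer Review Problem.** There are $N$ items with distinct true qualities $x^*(i)$ in an open interval $Q$. Reviewer $j$ reads a set $I_j\subseteq[N]$ and reports $y_j(i)=f_j(x^*(i))$ for each $i\in I_j$. The unknown function $f_j$ belongs to a known class $\mathcal H$. The *load* of the assignment is $\max_j|I_j|$. Without noise, LSC is the feasibility problem

$$\text{find } x\in Q^N \text{ and } \tilde f_j\in\mathcal H \quad\text{such that}\quad y_j(i)=\tilde f_j(x(i))\quad\text{for all } j \text{ and } i\in I_j. \tag{1}$$

**Classes of Scoring Functions.** We write $\partial_a$ for the derivative with respect to the parameter $\theta_a$.

**Definition 2.1 ($p$-Parameter Class).** A *$p$-parameter class* is a family $\mathcal H=\{f_\theta:Q\to\mathbb R\}_{\theta\in\Theta}$, with $p\ge1$ and $\Theta\subseteq\mathbb R^p$ nonempty, open and connected, such that:

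1. $f_\theta(x)$ is real analytic in $(\theta,x)$, and $f_\theta'>0$;
2. for every $\theta$, the functions $\partial_1f_\theta,\dots,\partial_pf_\theta$ are linearly independent.

The class is *tame* if $(\theta,x)\mapsto f_\theta(x)$ is definable in an o-minimal expansion of the real field.

The second condition says that no parameter is redundant. Tameness holds whenever the functions and their domains are described by algebraic operations, inequalities, exponentials and logarithms [14].

Let $J_\theta=f_\theta(Q)$ and $J=\bigcup_\theta J_\theta$. These are open intervals. Define

$$w_a(\theta,y)=(\partial_af_\theta)\big(f_\theta^{-1}(y)\big),\qquad W_\theta=\operatorname{span}\{w_1(\theta,\cdot),\dots,w_p(\theta,\cdot)\}.$$

Thus $W_\theta$ is a $p$-dimensional space of analytic functions on $J_\theta$. It records how the scores move when the parameters change. We identify an analytic function with its restrictions to subintervals.

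**Definition 2.2 (Symmetry Dimension).** Let $\mathfrak s$ be the space of analytic functions on $J$ that belong to $W_\theta$ for every $\theta$. The *symmetry dimension* of $\mathcal H$ is $g=\dim\mathfrak s$.

An element $X\in\mathfrak s$ is an infinitesimal change $y\mapsto y+\varepsilon X(y)$ of the score scale that preserves the class. For linear functions, $\mathfrak s$ is spanned by the shift $1$ and the rescaling $y$.

**Design Goal.** Qualities can only be recovered up to a change of scale that the class itself allows.

**Definition 2.3 (Perfect Recovery and Resilience).** A vector $x$ *perfectly recovers* $x^*$ if there are $f,\tilde f\in\mathcal H$ with $f(x^*(i))=\tilde f(x(i))$ for all $i\in[N]$.

An assignment is *recovery-resilient* if, for all true qualities and scoring functions, every solution of (1) is a perfect recovery. It is *order-resilient* if every solution always orders the items as $x^*$ does.

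For linear functions with positive slopes, this is the notion of perfect recovery in [10]. We attach resilience to assignments, whereas [10] attaches it to review graphs. Recovery-resilience implies order-resilience. Our lower bounds concern the weaker property, and our construction achieves the stronger one.

## 3 The Load Threshold

**Theorem 3.1.** *Let $\mathcal H$ be a $p$-parameter class with symmetry dimension $g$. Then $g\le3$, and there is an integer $k^*$, with*

$$k^*=2p+1-g\ \ \text{ if } g\ge1,\qquad\qquad k^*\in\{2p,\,2p+1\}\ \ \text{ if } g=0,$$

*for which the following hold.*

*(a) In every order-resilient assignment of load less than $k^*$, every pair of items shares a reviewer. Such an assignment therefore has $\Omega(N^2)$ reviews.*

*(b) If $\mathcal H$ is tame, then for all large $N$ there is a recovery-resilient assignment of load $k^*$ in which each item receives at most $C$ reviews, where $C$ depends only on $\mathcal H$.*

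We work in the plane. For $\omega=(\theta,\eta)\in\Theta^2$ and $z=(s,t)\in Q^2$, put

$$\Phi_z(\omega)=f_\theta(s)-f_\eta(t),\qquad \Gamma_\omega=\{z\in Q^2:\Phi_z(\omega)=0\}.$$

Let $\Omega$ be the open set of those $\omega$ with $J_\theta\cap J_\eta\neq\emptyset$. For $\omega\in\Omega$, the set $\Gamma_\omega$ is the graph of the increasing analytic function $f_\eta^{-1}\circ f_\theta$ over an open interval. We call it a *calibration curve*.

Represent item $i$ by the point $z_i=(x^*(i),x(i))$. Then $x^*$ and $x$ can produce the same scores exactly when each reviewer's points lie on a calibration curve. Perfect recovery means that all $N$ points lie on one calibration curve.

The number of effective parameters of these curves is

$$D=\max_{(\theta,\eta)\in\Omega}\dim(W_\theta+W_\eta),$$

where the sum is taken on $J_\theta\cap J_\eta$. We prove Theorem 3.1 with $k^*=D+1$. Part (a) follows from Theorem 3.2, the formula from Theorem 3.4, and part (b) from Theorem 3.6.

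### 3.1 Loads Below the Threshold

**Theorem 3.2.** *Fix a $p$-parameter class and an assignment.*

*(a) Let $S$ be a set of items, no two of which share a reviewer. Suppose that every reviewer of an item in $S$ reads at most $D$ items. Then, for any two orderings of $S$, there are two instances with identical scores in which $S$ fills the top $|S|$ positions in these two orders.*

*(b) Split the reviewers into two groups, each of which reads an item that the other does not. If fewer than $D$ items are read by both groups, the assignment is not order-resilient, whatever its load.*

*Proof Sketch.* Place the items on one calibration curve, with all of $S$ near one point. The curve can be deformed to follow a small displacement of that point while it still passes through $D-1$ others. Each reviewer uses a deformation of their own. The full proof is in Appendix A.1. ∎

Taking $|S|=2$ gives Theorem 3.1(a).

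**Remark 3.3.** The failure is not limited to a few pairs. Suppose that the load is $k\le D$ and that each item has at most $d$ reviews. If $2n\le N/(d(k-1)+1)$, a greedy choice gives a suitable $S$ of size $2n$. Opposite orderings of $S$ have disjoint top-$n$ sets. Hence any rule for selecting the top $n$ items, even a randomized one, has expected precision at most $1/2$ on one of the two instances.

### 3.2 Computing the Threshold

Clearly $p\le D\le2p$. The linear class has $D=p$ because it is a group. The next theorem shows that no analytic class, however large, saves more than three parameters. Moreover, any saving of two or more is explained entirely by symmetry.

**Theorem 3.4.** *Every $p$-parameter class has $g\le3$. If $g\ge1$, then $D=2p-g$. If $g=0$, then $D\in\{2p-1,2p\}$.*

*Proof Sketch.* We must bound $W_\theta\cap W_\eta$ for a typical pair. Viewed as vector fields, the functions in this intersection need not form a Lie algebra, and the intersection may vary with the pair. We first confine these intersections to one finite-dimensional space. We then build a projective variety on which they all act as regular vector fields. They therefore generate a finite-dimensional Lie algebra, and on the line such an algebra has dimension at most three. The full proof is in Appendix A.2. ∎

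**Corollary 3.5.** *If double connectivity guarantees order-resilience for a $p$-parameter class, then $p=1$ or $p=g=2$.*

*Proof.* Take two reviewers who share exactly two items and have one further item each. They are doubly connected, so Theorem 3.2(b) forces $D\le2$. Now apply Theorem 3.4 and the inequality $g\le p$. ∎

### 3.3 Perfect Recovery at the Threshold

**Theorem 3.6.** *For every tame $p$-parameter class there are integers $R>\tau\ge0$ with the following properties.*

*(i) Distinct calibration curves share at most $\tau$ points.*

*(ii) If a finite set $P\subset Q^2$ has at least $R$ points, and every $D+1$ of them lie on a calibration curve, then all of $P$ lies on one calibration curve.*

*Consequently, for $N>R$, the assignment with one reviewer for each set $I\subseteq[N]$ satisfying $|I|=D+1$ and $\max I-\min I\le R$ is recovery-resilient. Each item receives at most $\binom{2R}{D}$ reviews.*

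*Proof Sketch.* Requiring a family of curves to pass through one more point lowers its dimension, except for boundedly many points. After $D$ steps only boundedly many curves remain, so one of them contains many points of $P$. Repeating the argument from a point off that curve gives $D+1$ points that lie on no curve. The full proof is in Appendix A.3. ∎

**Remark 3.7.** By (i), the merging procedure of [10] remains valid for tame classes if it asks for $\tau+1$ shared items in place of two. By Theorem 3.2(b), no version of it can ask for fewer than $D\ge 2p-3$. For linear functions, both numbers equal two.

## 4 Connection to Other Problems

### 4.1 Rigidity and Parameter Identification

For linear functions, perfect recovery is affine rigidity on the line. For generic qualities this is well understood [3, 13]. That theory uses local maps from a group or a monoid, whereas our classes need not be closed under composition.

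The closest count is due to Sontag [9]. He shows that $2p+1$ generically chosen experiments separate all distinguishable parameters of a $p$-parameter analytic system, and that some systems need this many. In our problem the inputs are unknown and adversarial, and each reviewer has separate parameters. Our lower bound also holds for every class rather than for particular examples.

Theorem 3.6(ii) is a Helly-type statement. For hypersurfaces of bounded degree, statements of this kind follow from linear algebra [1]. Calibration curves need not form a linear system.

### 4.2 Growth in Groups

Kneser's theorem [5] gives $|A+B|\ge|A|+|B|-|G|$ for finite nonempty subsets of an abelian group, where $G$ is the stabilizer of $A+B$. Theorem 3.4 has the same form, with composition in place of addition and dimension in place of size.

The composition lemma of Elekes and Szabó [2], which builds on Hrushovski's group configuration theorem, finds a group when composing algebraic families produces no growth in dimension. For maps of the line, Theorem 3.4 finds a symmetry as soon as the dimension falls two short of its largest possible value. We are not aware of an earlier result of this form. The proof uses three classical ideas: counting dimensions through tangent spaces as in Terracini's lemma, the Maurer–Cartan equation, and Lie's bound for vector fields on the line [6].

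## 5 Examples

All the classes below are tame. Appendix A.4 verifies the entries.

| | Scoring functions | $p$ | $g$ | $k^*$ |
|---|---|---|---|---|
| 1 | Polynomials of degree at most $r$, with positive derivative on the closure of a bounded $Q$ | $r+1$ | 2 | $2r+1$ |
| 2 | Inverses of polynomials of odd degree $r$ with positive derivative on $\mathbb R$ | $r+1$ | 2 | $2r+1$ |
| 3 | $\sum_{a=1}^p\theta_ax^{\alpha_a}$ on $(0,10)$, with $\theta_a>0$ and fixed distinct $\alpha_a>0$ | $p$ | 1 | $2p$ |
| 4 | $b+a/(1+e^{-\alpha x-\beta})$, with $a,\alpha>0$ | 4 | 3 | 6 |
| 5 | $\theta x+\theta^2$, with $\theta>0$ | 1 | 0 | 3 |
| 6 | $a+bx/(1+ax)$ on $(0,1)$, with $a,b>0$ | 2 | 0 | 4 |

Thus each of the values $2p-2,\dots,2p+1$ occurs, and so do both alternatives for $g=0$. The convex and concave functions in the experiments of [10] come from row 3 with $p=3$, so each of those two families has threshold six. In row 2, Program (1) is a convex feasibility problem, since its constraints read $x(i)=q_j(y_j(i))$ for unknown polynomials $q_j$ in a convex set.

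## 6 Conclusion

For tame analytic classes, worst-case noiseless calibration with linearly many reviews costs two items per reviewer for each parameter, up to an additive constant governed by symmetry. Double connectivity works for linear functions because both of their parameters are symmetries.

Our construction proves uniqueness. It does not bound the running time of (1), and its constant $C$ may be large. It remains open to find the best $C$, even for polynomials, and to determine the thresholds for noisy scores and for adaptive review processes.

## A Missing Proofs

### A.1 Proof of Theorem 3.2

Fix $\omega=(\theta,\eta)\in\Omega$ with $\dim(W_\theta+W_\eta)=D$. For $y\in J_\theta\cap J_\eta$, let $z(y)=(f_\theta^{-1}(y),f_\eta^{-1}(y))\in\Gamma_\omega$. The gradient of $\Phi_{z(y)}$ at $\omega$ is

$$\gamma(y)=\big(w_1(\theta,y),\dots,w_p(\theta,y),-w_1(\eta,y),\dots,-w_p(\eta,y)\big). \tag{2}$$

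The coordinate functions of $\gamma$ span $W_\theta+W_\eta$. Hence the vectors $\gamma(y)$ span a space of the same dimension $D$.

For each $\ell\le D$, the Gram determinant of $\gamma(y_1),\dots,\gamma(y_\ell)$ is therefore analytic and not identically zero, so it is nonzero on a dense open set. We can thus choose $y_0>y_1>\dots>y_N$ such that any $D$ or fewer of the vectors $\gamma(y_i)$ are independent. The implicit function theorem gives the following.

$(\ast)$ *Let $T\subseteq[N]$ with $|T|\le D-1$. For every $z$ close enough to $z(y_0)$, some curve $\Gamma_{\omega(T,z)}$ contains $z$ and all $z(y_i)$ with $i\in T$. Moreover, $\omega(T,z)\to\omega$ as $z\to z(y_0)$.*

**Part (a).** Put $z_i=z(y_i)$ for $i\notin S$. For $u\in S$, choose points $z_u$ close to $z(y_0)$ whose first coordinates follow the first ordering and whose second coordinates follow the second. In each coordinate the $N$ values are distinct, and those of $S$ are the largest.

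If a reviewer reads no item of $S$, their points lie on $\Gamma_\omega$. Otherwise they read exactly one item of $S$ and at most $D-1$ others, so their points lie on a calibration curve by $(\ast)$.

If reviewer $j$'s curve is $\Gamma_{(\theta_j,\eta_j)}$, use $f_{\theta_j}$ in the first instance and $f_{\eta_j}$ in the second. The two instances have identical scores.

**Part (b).** Let $T$ be the set of items read by both groups. Let $u$ be read only by the first group and $v$ only by the second. For small $\varepsilon>0$, put

$$z_v=z(y_0),\qquad z_u=z(y_0)+(\varepsilon,-\varepsilon),\qquad (\theta_1,\eta_1)=\omega(T,z_u).$$

Place each other item $i$ that only the first group reads at $(f_{\theta_1}^{-1}(y_i),f_{\eta_1}^{-1}(y_i))$. This point is defined and close to $z(y_i)$ when $\varepsilon$ is small. Place every remaining item $i$ at $z(y_i)$.

The first group's points lie on $\Gamma_{(\theta_1,\eta_1)}$, and the second group's lie on $\Gamma_\omega$. The values in each coordinate are distinct, and the two coordinates order $u$ and $v$ oppositely. ∎

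### A.2 Proof of Theorem 3.4

Choose an open ball $B\subseteq\Theta$ and an open interval $J_0$ contained in $J_\theta$ for all $\theta\in B$. We work with analytic functions on $J_0$ and the bracket $[X,Y]=XY'-X'Y$.

We use the following standard fact repeatedly. Suppose that finitely many functions depend analytically on $y$ and on a parameter in a connected open set. Then their span has its largest dimension on a dense open set of parameters. Near each such parameter, their linear relations have an analytic basis. (Apply linear algebra to their Gram matrix on a compact subinterval.) In particular, the intersection of two spaces with analytic bases has its smallest dimension on a dense open set, and locally has an analytic basis there.

**Step 1: the part of $W_\theta$ that stays in a fixed space.** Consider all open balls $B'\subseteq B$ and all finite-dimensional spaces $L$ of analytic functions on $J_0$. Choose a pair that maximizes

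$$m=\min_{\theta\in B'}\dim(W_\theta\cap L).$$

This is possible because $m\le p$. Shrink $B'$ so that $V_\theta=W_\theta\cap L$ has dimension $m$ and an analytic basis throughout, and rename this ball $B$. Replace $L$ by the span of the spaces $V_\theta$ with $\theta\in B$, which does not change any $V_\theta$. By maximality of $m$, every finite-dimensional $L'\supseteq L$ satisfies

$$W_\theta\cap L'=V_\theta\quad\text{for a dense open set of }\theta\in B. \tag{3}$$

We claim that

$$[V_\theta,V_\theta]\subseteq L\quad\text{for all }\theta\in B. \tag{4}$$

Differentiate $\partial_af_\theta=w_a(\theta,f_\theta)$ with respect to $\theta_b$. Equality of mixed partial derivatives gives the Maurer–Cartan equation

$$[w_a,w_b]=\partial_bw_a-\partial_aw_b .$$

Let $X=\sum_a\xi_a(\theta)w_a$ and $Y=\sum_a\zeta_a(\theta)w_a$ be members of the analytic basis of $V_\theta$. The equation implies

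$$[X,Y]-\sum_a\big(\zeta_a\,\partial_aX-\xi_a\,\partial_aY\big)\in W_\theta .$$

Since $X$ and $Y$ take values in $L$, so do $\partial_aX$ and $\partial_aY$. The displayed function therefore also lies in the finite-dimensional space $L'=L+\operatorname{span}[L,L]$. By (3), it lies in $L$ for a dense set of $\theta$. Hence $[X,Y]\in L$ on that set, and by continuity everywhere. This proves (4).

**Step 2: typical intersections lie in $L$.** Let

$$c=\min_{\theta,\eta\in B}\dim(W_\theta\cap W_\eta).$$

Choose balls $B_1,B_2\subseteq B$ such that $\dim(W_\theta\cap W_\eta)$ and $\dim(V_\theta\cap V_\eta)$ both take their minimum values throughout $B_1\times B_2$.

Fix $\eta\in B_2$ and apply (3) to $L'=L+W_\eta$. For some $\theta\in B_1$ we obtain $W_\theta\cap W_\eta\subseteq L$, and so $W_\theta\cap W_\eta=V_\theta\cap V_\eta$. The two minima are therefore equal, and

$$K(\theta,\eta):=W_\theta\cap W_\eta=V_\theta\cap V_\eta\quad\text{throughout }B_1\times B_2.$$

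Shrink the two balls so that $K$ has an analytic basis. Let $L_0\subseteq L$ be the span of all $K(\theta,\eta)$ with $(\theta,\eta)\in B_1\times B_2$. The spaces $V_\theta$ with $\theta\in B_1$ still span $L$, because a functional that vanishes on them vanishes on every $V_\theta$ by analyticity.

**Step 3: $\dim L_0\le3$.** We may assume $c\ge1$ and $\dim L\ge2$. In this step all spaces are complexified. Let $F$ be the field of quotients of the complex-valued analytic functions on $J_0$.

Outside a discrete set of points $y$, evaluation at $y$ is a nonzero functional on both $L$ and $L_0$. Let $Z$ be the Zariski closure of the resulting curve in $\mathbb P(L^*)\times\mathbb P(L_0^*)$. The analytic functions on $J_0$ form an integral domain, so $Z$ is an irreducible projective variety whose function field embeds in $F$.

A point of $Z$ is a pair $(\lambda,\mu)$ of nonzero functionals on $L$ and $L_0$, each up to scale. Let $\mathcal O\subseteq F$ be its local ring. For any $A_1\in L$ and $Y_1\in L_0$ with $\lambda(A_1)\ne0$ and $\mu(Y_1)\ne0$, the ring $\mathcal O$ is a localization of

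$$\mathbb C[\,A/A_1,\ Y/Y_1: A\in L,\ Y\in L_0\,]. \tag{5}$$

*Claim. For every $X\in L_0$ and every point of $Z$, the derivation $h\mapsto Xh'$ maps $\mathcal O$ into itself.*

To prove the claim, choose $\theta_1,\dots,\theta_\ell\in B_1$ and $\eta_1,\dots,\eta_\ell\in B_2$ such that:

- the spaces $V_{\theta_a}$ span $L$, and the spaces $K(\theta_a,\eta_b)$ span $L_0$;
- $\lambda$ is nonzero on every $V_{\theta_a}$ and every $V_{\eta_b}$, and $\mu$ is nonzero on every $K(\theta_a,\eta_b)$.

For large $\ell$, the first requirement defines a nonempty open set. The second defines a dense open set, by analyticity and the definitions of $L$ and $L_0$. So such a choice exists.

Form a bipartite graph. On one side take the functions $A$ with $\lambda(A)\ne0$ that lie in some $V_{\theta_a}$ or $V_{\eta_b}$. On the other take the functions $Y$ with $\mu(Y)\neq0$ that lie in some $K(\theta_a,\eta_b)$. Join each vertex $Y\in K(\theta_a,\eta_b)$ to all vertices $A\in V_{\theta_a}\cup V_{\eta_b}$. This graph is connected, and its two sides span $L$ and $L_0$ respectively.

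If $A$ and $Y$ are adjacent, they lie in a common $V_{\theta_a}$ or $V_{\eta_b}$, so $[A,Y]\in L$ by (4). Therefore

$$X\Big(\frac{Y'}{Y}-\frac{A'}{A}\Big)=\frac XY\cdot\frac{[A,Y]}{A}\in\mathcal O .$$

Adding along paths shows that $X(G'/G-G_1'/G_1)\in\mathcal O$ for any two vertices $G$ and $G_1$. If they are on the same side, then $G/G_1\in\mathcal O$, and so

$$X\,(G/G_1)'=\frac G{G_1}\cdot X\Big(\frac{G'}G-\frac{G_1'}{G_1}\Big)\in\mathcal O .$$

Take $A_1$ and $Y_1$ to be vertices. Then ratios of this form generate the algebra (5), and the claim follows from the product and quotient rules.

Let $\mathfrak g$ be the set of all $X\in F$ for which $h\mapsto Xh'$ preserves the local ring at every point of $Z$. It is a Lie algebra under our bracket, and it contains $L_0$ by the claim.

Each $X\in\mathfrak g$ defines a global section of the sheaf of $\mathbb C$-derivations of $\mathcal O_Z$. This map is injective, because $\dim L\ge2$ gives a nonconstant rational function on $Z$. The sheaf is the dual of the sheaf of differentials, so it is coherent. A coherent sheaf on a projective variety has a finite-dimensional space of global sections [4, Theorem II.5.19]. Hence $\nu=\dim\mathfrak g$ is finite.

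We finish with Lie's argument. Pick a point of $J_0$ at which a basis of $\mathfrak g$ is analytic and has nonzero Wronskian. The vanishing orders of the nonzero elements of $\mathfrak g$ at this point are exactly $0,1,\dots,\nu-1$. If $\nu\ge2$, the bracket of elements of orders $\nu-2$ and $\nu-1$ has order exactly $2\nu-4$. Thus $2\nu-4\le\nu-1$, and $\dim L_0\le\nu\le3$.

**Step 4: a local symmetry is global.** Suppose that $X\in W_\theta$ for all $\theta$ in a ball $B_3\subseteq B$. We show that $X$ extends to an element of $\mathfrak s$.

Call a connected open set $U$ with $B_3\subseteq U\subseteq\Theta$ *good* if $X$ extends analytically to the interval $\bigcup_{\theta\in U}J_\theta$ and lies in $W_\theta$ for all $\theta\in U$. Extensions to intervals containing $J_0$ agree on overlaps. So $B_3$ is good, and so is the union $U$ of all good sets.

Let $\theta_0\in\Theta$ lie in the closure of $U$. Take a ball $B_4\subseteq\Theta$ around $\theta_0$ and an open interval $J_1$ contained in $J_\theta$ for all $\theta\in B_4$. Since $B_4$ meets $U$, the function $X$ is defined on $J_1$.

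On $J_1$, the functions $X,w_1(\theta,\cdot),\dots,w_p(\theta,\cdot)$ are linearly dependent for $\theta\in B_4\cap U$. By analyticity, they are dependent for all $\theta\in B_4$. The $w_a$ are independent, so $X$ agrees on $J_1$ with an element of $W_\theta$, which extends $X$ over $J_\theta$. These extensions are compatible, because their domains are intervals containing $J_1$.

Hence $U\cup B_4$ is good, and $\theta_0\in U$. As $\Theta$ is connected, $U=\Theta$.

**Step 5: conclusion.** We have $g\le c\le\dim L_0\le3$. Shrink $B_1$ and $B_2$ so that $W_\theta\cap L_0$ has its minimum dimension $e$ over $B$ on both balls. For $(\theta,\eta)\in B_1\times B_2$,

$$K(\theta,\eta)=(W_\theta\cap L_0)\cap(W_\eta\cap L_0).$$

- If $c=e$, the two spaces on the right coincide for all such pairs. They are then one fixed $c$-dimensional space, and Step 4 gives $c\le g$.
- If $c<e$, they are distinct subspaces of $L_0$ of equal dimension. Then $e\le2$, so $c\le1$.

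Thus either $c=g$, or $g=0$ and $c=1$.

Finally, $\mathfrak s\subseteq W_\theta\cap W_\eta$ for every $(\theta,\eta)\in\Omega$. Hence $2p-c\le D\le2p-g$, which proves the theorem. ∎

### A.3 Proof of Theorem 3.6

We use these standard properties of o-minimal expansions of the real field [11, Chapters 3, 4, 6 and 7]:

- Every definable set is a finite union of $C^1$ cells.
- The finite members of a definable family have bounded size.
- Dimension is definable in families. If all fibers of a definable surjection have dimension $e$, the dimension of its domain exceeds that of its image by $e$.
- Every definable equivalence relation has a definable set of representatives.

**Proof of (i).** If two calibration curves share infinitely many points, they share an arc, by cell decomposition. Both are analytic graphs that are closed in $Q^2$. So the set of points near which they coincide is open and closed in each curve. The curves are connected, so they are equal. Distinct curves therefore have finite intersections, whose sizes are bounded by some $\tau$.

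**Three facts about families of curves.** Choose a definable set $\mathcal C\subseteq\Omega$ containing exactly one parameter for each calibration curve. For a finite set $T\subset Q^2$, let

$$\mathcal C(T)=\{\omega\in\mathcal C:T\subseteq\Gamma_\omega\}.$$

*Fact 1. We have $\dim\mathcal C\le D$.*

Let $\Sigma\subseteq\mathcal C$ be a $C^1$ cell and let $\omega_0\in\Sigma$. Choose distinct points $s_0,\dots,s_\tau$ in the interval over which $\Gamma_{\omega_0}$ is a graph. On a neighborhood $U$ of $\omega_0$ in $\Omega$, define

$$E(\theta,\eta)=\big(f_\eta^{-1}(f_\theta(s_a))\big)_{a=0}^{\tau}.$$

At each $(\theta,\eta)\in U$, the rows of $dE$ are multiples of vectors of the form (2). Hence $dE$ has rank at most $\dim(W_\theta+W_\eta)\le D$.

By (i), parameters with the same value of $E$ have the same curve. So $E$ is injective on $\Sigma\cap U$. By the rank theorem, its restriction to $\Sigma\cap U$ has rank $\dim\Sigma$ at some point $\omega_1$. Thus $\dim\Sigma\le D$.

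*Fact 2. If $\dim\mathcal C(\{z\})=D$, then $z$ lies on every calibration curve.*

Apply the preceding argument to a $D$-dimensional cell $\Sigma\subseteq\mathcal C(\{z\})$. Near $\omega_1$, both $E$ and its restriction to $\Sigma$ have constant rank $D$. By the rank theorem, each $\omega$ close to $\omega_1$ has the same value of $E$ as some point of $\Sigma$, and hence the same curve. So $\Phi_z$ vanishes near $\omega_1$. It is analytic on the connected set $\Theta^2$, so it vanishes identically.

*Fact 3. There is an integer $\kappa\ge1$ such that the following hold whenever $|T|\le D$. If $\mathcal C(T)$ is finite, it has at most $\kappa$ elements. If it is infinite, at most $\kappa$ points $z$ satisfy $\dim\mathcal C(T\cup\{z\})=\dim\mathcal C(T)$.*

Both kinds of sets vary in definable families. It therefore suffices to show that the set of such points $z$ is finite when $e=\dim\mathcal C(T)\ge1$.

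Suppose instead that it contains a definable open arc $\sigma$. Then

$$\{(z,\omega)\in\sigma\times\mathcal C(T):z\in\Gamma_\omega\}$$

has dimension $e+1$. Projecting to $\mathcal C(T)$ shows that $\Gamma_\omega\cap\sigma$ is infinite for an $e$-dimensional, and hence uncountable, set of $\omega$. Each of these curves contains an open subarc of $\sigma$. By (i), these subarcs are pairwise disjoint. But an arc has only countably many disjoint open subarcs, a contradiction.

**Proof of (ii).** Put $R=\kappa(\kappa\tau+\kappa+D+1)$, and let $P$ satisfy the hypothesis.

Choose distinct points $z_1,\dots,z_D\in P$ one at a time. By Fact 3, we can make each choice lower the dimension of the family of curves through the chosen points, as long as that dimension is positive. By Fact 1, the set $\mathcal C(\{z_1,\dots,z_D\})$ is then finite, so it has at most $\kappa$ elements. By hypothesis, its curves cover $P$. One of them, say $\Gamma$, therefore contains at least $\kappa\tau+\kappa+D+1$ points of $P$.

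Suppose that some $z\in P$ is not on $\Gamma$. Facts 1 and 2 give $\dim\mathcal C(\{z\})\le D-1$. As before, choose distinct points $u_1,\dots,u_{D-1}\in P\cap\Gamma$ such that $\mathcal C(\{z,u_1,\dots,u_{D-1}\})$ has at most $\kappa$ elements.

None of the corresponding curves is $\Gamma$, so together they contain at most $\kappa\tau$ points of $\Gamma$. Choose a further point $u_D\in P\cap\Gamma$ that lies on none of them. Then no calibration curve contains the $D+1$ points $z,u_1,\dots,u_D$, contrary to the hypothesis. Hence $P\subseteq\Gamma$.

**The assignment.** Let $x$ solve (1). The points $z_i=(x^*(i),x(i))$ are distinct, because the true qualities are. In a window of $R+1$ consecutive indices, every $D+1$ items share a reviewer, so their points lie on a calibration curve. By (ii), the whole window lies on one curve.

Consecutive windows share $R>\tau$ points, so their curves coincide by (i). All $N$ points thus lie on one calibration curve, and $x$ is a perfect recovery.

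Each reviewer of item $i$ is determined by $D$ other indices within distance $R$ of $i$. So item $i$ receives at most $\binom{2R}{D}$ reviews. ∎

### A.4 Verification of the Examples

**Row 1.** The functions $1$ and $y$ lie in $\mathfrak s$. If $X\in\mathfrak s$, then $X\circ f$ is a polynomial of degree at most $r$ for every $f\in\mathcal H$. Taking $f(x)=x$ shows that $X$ is a polynomial. Taking $f$ of degree $r$ shows that $\deg X\le1$. So $g=2$.

**Row 2.** At $f=q^{-1}$, the space $W_\theta$ consists of the quotients $h/q'$ with $\deg h\le r$. It contains $1$ and $y$. The derivatives $q'$ have no complex zero common to the whole class. So every $X\in\mathfrak s$ is a polynomial, necessarily of degree at most one, and $g=2$.

**Row 3.** The function $y$ lies in $\mathfrak s$. Let $X\in\mathfrak s$, and let $\theta$ tend to the $a$-th unit vector. We obtain $X(x^{\alpha_a})\in\operatorname{span}_b\{x^{\alpha_b}\}$. The smallest $\alpha_a$ expresses $X$ as a combination of powers with exponents at least one. The largest expresses it with exponents at most one. So $X$ is a multiple of $y$, and $g=1$.

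**Row 4.** Write $\sigma=1/(1+e^{-\alpha x-\beta})=(y-b)/a$. The parameter derivatives are $1$, $\sigma$, $a\sigma(1-\sigma)$ and $ax\sigma(1-\sigma)$. They are independent, because $x$ is not a rational function of $\sigma$. The first three span the polynomials in $y$ of degree at most two. So $g\ge3$, and Theorem 3.4 gives $g=3$.

**Row 5.** The space $W_\theta$ is spanned by $y+\theta^2$. Hence $g=0$ and $D=2$.

**Row 6.** The space $W_\theta$ is spanned by $y-a$ and $b-(y-a)^2$, so $D\le3$. Any $X\in\mathfrak s$ is a polynomial of degree at most two with $X(a)=-bX''/2$ for all $a,b>0$. This forces $X=0$. So $g=0$, and Theorem 3.4 gives $D=3$.
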